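# A short convergence proof for a Levenberg-Marquardt method for nonsmooth nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short proof of the local Q-linear convergence theorem of Chen and Gao for an inexact Levenberg-Marquardt method. The reformulated problem is assumed to be semismooth at a solution where all the associated generalized derivative matrices are nonsingular. The damping matrices must be small, which holds near the solution if the damping parameters are bounded. The forcing terms must be at most $a$, where $a\kappa^2<1$ and $\kappa$ is the largest condition number of the derivative matrices at the solution. The proof passes to the limit in one rescaled step and uses semismoothness only through its definition. It gives every contraction factor in $(a\kappa^2,1)$, and an example shows that $a\kappa^2$ cannot be lowered in general.

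**KEYWORDS:** convergence, semismoothness, inexact methods

## INTRODUCTION

Complementarity problems express optimality and equilibrium conditions in optimization, economics, and mechanics [1]. They are often solved by applying a Newton or Levenberg-Marquardt iteration to an equivalent nonsmooth equation [2–4]. We consider the problem of finding $x\in\mathbb R^n$ with

$$F(x)\geqslant 0,\quad Z(x)\geqslant 0,\quad Z(x)^{\mathrm T}F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and $Z:\mathbb R^n\to\mathbb R^n$ is continuously differentiable.

The main result of Chen and Gao (Theorem 1 of Ref. 5) is that an inexact Levenberg-Marquardt method for (1) converges locally and Q-linearly under semismoothness and nonsingularity assumptions. Their printed statement does not require the forcing terms or the damping to be small, and read literally it is false (Example 1). Their proof chooses both to be small in its last step. We prove the theorem in that sense, with no further assumption on $F$ or $Z$ and with an explicit range for the forcing terms.

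The proof in Ref. 5 follows the scheme of Refs. 2, 3. The shortest alternative we know uses the convergence theorem for semismooth Newton methods, which goes back to Kummer [6] and has concise inexact versions in Refs. 7, 8. Both routes need several estimates that hold uniformly near the solution. One derives a linearization estimate from semismoothness [9] and transfers it to the matrices used by the method. One then bounds their inverses by upper semicontinuity and a perturbation lemma, and finally balances the damping against the other errors.

Our proof needs none of these uniform estimates. We suppose that the step fails to contract arbitrarily close to the solution, divide by the distance to the solution, and take a limit. In the limit the damping and the linearization error vanish, leaving a linear system with one nonsingular matrix. Arguing along normalized sequences is a standard device (see Ref. 9), and our use of the mean value theorem is Mifflin's [10]. The simplification comes from applying these ideas once, to the whole step. Our bound on the forcing terms is analogous to that of Morini [11] for smooth equations.

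The next section recalls the calculus we need. We then describe the method and prove its convergence, and end with examples that show the role of the assumptions.

## PRELIMINARIES

We use the Euclidean norm and the induced matrix norm. Gradients are row vectors, and $f_i$, $z_i$ are the components of $F$, $Z$.

For a locally Lipschitz map $H:\mathbb R^n\to\mathbb R^m$, let $\partial_{\mathrm B}H(x)$ be the set of limits of $H'(y_j)$ along sequences $y_j\to x$ of points of differentiability, and let $\partial H(x)=\operatorname{conv}\partial_{\mathrm B}H(x)$. The set $\partial_{\mathrm B}H(x)$ is nonempty by Rademacher's theorem. The map $\partial_{\mathrm B}H$ is locally bounded by the Lipschitz property, and has a closed graph by a diagonal argument.

We quote Lebourg's mean value theorem and a case of the chain rule. Neither involves semismoothness.

**Proposition 1 (Ref. 12, Theorems 2.3.7 and 2.6.6)** *Let $H=(h_1,\dots,h_m)^{\mathrm T}$ be locally Lipschitz on $\mathbb R^n$.*

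*(i) For $x,u\in\mathbb R^n$ and $t>0$, there are $s\in(0,t)$ and $w\in\partial h_i(x+su)$ with $h_i(x+tu)-h_i(x)=t\,wu$.*

*(ii) The set $\partial h_i(x)$ consists of the $i$th rows of the matrices in $\partial H(x)$.*

**Definition 1** A locally Lipschitz map $H$ is semismooth at $x$ if, for each $u\in\mathbb R^n$, the limit

$$\lim_{\substack{W\in\partial H(x+tu')\\ u'\to u,\ t\downarrow0}}Wu'$$

exists.

This is the definition used in Ref. 5. By Proposition 1(ii), the components of a map that is semismooth at $x$ are semismooth at $x$.

## THE LEVENBERG-MARQUARDT METHOD AND ITS CONVERGENCE

Put $g_i=\min\{z_i,f_i\}$ and $G=(g_1,\dots,g_n)^{\mathrm T}$. Then $x$ solves (1) if and only if $G(x)=0$. As in Refs. 4, 5, let $V(x)$ be the set of matrices whose $i$th row, for each $i$, lies in

$$V_i(x)=\begin{cases}\{\nabla z_i(x)\},& z_i(x)\leqslant f_i(x);\\ \partial_{\mathrm B}f_i(x),& z_i(x)>f_i(x).\end{cases}$$

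Define $\bar V(x)$ in the same way from

$$\bar V_i(x)=\begin{cases}\{\nabla z_i(x)\},& z_i(x)<f_i(x);\\ \{\nabla z_i(x)\}\cup\partial_{\mathrm B}f_i(x),& z_i(x)=f_i(x);\\ \partial_{\mathrm B}f_i(x),& z_i(x)>f_i(x).\end{cases}$$

Both sets are nonempty and compact, and both maps are locally bounded.

**Algorithm 1** Inexact Levenberg-Marquardt method

Step 1: Choose $x_0\in\mathbb R^n$ and set $k=0$.

Step 2: If $G(x_k)=0$, stop. Otherwise choose $V_k\in V(x_k)$, an $n\times n$ damping matrix $D_k$, and a forcing term $\alpha_k\geqslant0$. Find $d_k$ such that

$$(V_k^{\mathrm T}V_k+D_k)d_k=-V_k^{\mathrm T}G(x_k)+r_k,\qquad \|r_k\|\leqslant\alpha_k\|V_k^{\mathrm T}G(x_k)\|. \tag{2}$$

Step 3: Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

Method I of Ref. 5 is the case

$$D_k=\operatorname{diag}\bigl(\lambda_i^{(k)}g_i(x_k)\bigr), \tag{3}$$

with real parameters $\lambda_i^{(k)}$. We omit its stopping tolerance, which only truncates the sequence.

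**Lemma 1** *Let $x^\star$ solve (1) and let $G$ be semismooth at $x^\star$. Suppose that $y_j=x^\star+t_ju_j$ with $t_j\downarrow0$ and $u_j\to u$, and that $W_j\in V(y_j)$ with $W_j\to W$. Then*

$$W\in\bar V(x^\star)\quad\text{and}\quad G(y_j)/t_j\to Wu.$$

*Proof:* Fix $i$, and let $v_j$ and $v$ be the $i$th rows of $W_j$ and $W$. By splitting the sequence in two, we may assume that one of the following cases holds for all $j$.

If $z_i(y_j)\leqslant f_i(y_j)$, then by continuity $z_i(x^\star)=g_i(x^\star)=0$ and $v=\nabla z_i(x^\star)\in\bar V_i(x^\star)$. Since $z_i$ is differentiable, $g_i(y_j)/t_j=z_i(y_j)/t_j\to vu$.

If $z_i(y_j)>f_i(y_j)$, then $z_i(x^\star)\geqslant f_i(x^\star)$, and the closed graph gives $v\in\partial_{\mathrm B}f_i(x^\star)\subset\bar V_i(x^\star)$. Since $g_i=f_i$ near $y_j$, we have $v_j\in\partial g_i(y_j)$. By Proposition 1(i), $g_i(y_j)/t_j=w_ju_j$ for some $w_j\in\partial g_i(x^\star+s_ju_j)$ with $0<s_j<t_j$. By Definition 1, $w_ju_j$ and $v_ju_j$ have the same limit, which is $vu$. □

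**Theorem 1** *Let $x^\star$ solve (1), let $G$ be semismooth at $x^\star$, and let every matrix in $\bar V(x^\star)$ be nonsingular. Put*

$$\kappa=\max_{W\in\bar V(x^\star)}\|W\|\,\|W^{-1}\|,$$

*and let $a\geqslant0$ and $a\kappa^2<q<1$. Then there are $\epsilon,M>0$ with the following property. If $\|x_0-x^\star\|\leqslant\epsilon$, and $\alpha_k\leqslant a$ and $\|D_k\|\leqslant M$ for all $k$, then the matrices in (2) are nonsingular and every step of Algorithm 1 satisfies*

$$\|x_{k+1}-x^\star\|\leqslant q\|x_k-x^\star\|. \tag{4}$$

*The algorithm either stops at $x^\star$ or converges to $x^\star$ Q-linearly.*

*If $D_k$ is given by (3) with $|\lambda_i^{(k)}|\leqslant\Lambda$ for some constant $\Lambda$, the condition $\|D_k\|\leqslant M$ can be omitted, with $\epsilon$ then depending on $\Lambda$.*

*Proof:* We claim that there is $M>0$ such that, whenever

$$0<\|y-x^\star\|\leqslant M,\quad W\in V(y),\quad \|E\|\leqslant M,\quad \|\rho\|\leqslant a\|W^{\mathrm T}G(y)\|,$$

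the matrix $A=W^{\mathrm T}W+E$ is nonsingular and the point $y^+=y+A^{-1}(\rho-W^{\mathrm T}G(y))$ satisfies $\|y^+-x^\star\|\leqslant q\|y-x^\star\|$.

Otherwise there is a counterexample $(y_j,W_j,E_j,\rho_j)$ for each $M=1/j$. Write $y_j=x^\star+t_ju_j$ with $t_j>0$ and $\|u_j\|=1$, and pass to a subsequence along which $u_j\to u$ and $W_j\to W$. By Lemma 1, $W$ lies in $\bar V(x^\star)$ and so is nonsingular, and

$$A_j:=W_j^{\mathrm T}W_j+E_j\to A:=W^{\mathrm T}W,\qquad b_j:=W_j^{\mathrm T}G(y_j)/t_j\to Au.$$

Hence $A_j$ is nonsingular for large $j$, and it is the inequality that fails. As $\|\rho_j\|/t_j\leqslant a\|b_j\|$, this gives

$$q<\frac{\|y_j^+-x^\star\|}{t_j}\leqslant\|u_j-A_j^{-1}b_j\|+a\|A_j^{-1}\|\,\|b_j\|\ \longrightarrow\ 0+a\|A^{-1}\|\,\|Au\|\leqslant a\kappa^2. \tag{5}$$

This contradicts $q>a\kappa^2$ and proves the claim.

Take any $\epsilon\in(0,M]$. By the claim and induction, the iterates stay in the ball $\|x-x^\star\|\leqslant\epsilon$ and satisfy (4). The algorithm cannot stop at any point $y\neq x^\star$ of this ball, since $G(y)=0$ would give $y^+=y$ in the claim. For (3), choose $\epsilon$ so small that $\Lambda\|G(x)\|\leqslant M$ on the ball. Then $\|D_k\|\leqslant M$ at each step of the induction. □

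The same proof gives Theorem 2 of Ref. 5, again for small forcing terms and damping.

**Theorem 2** *Theorem 1 remains true if the residual condition in (2) is replaced by $\|r_k\|\leqslant\alpha_k\|G(x_k)\|$ and $\kappa^2$ is replaced by $\max_{W\in\bar V(x^\star)}\|W\|\,\|W^{-1}\|^2$.*

*Proof:* Require $\|\rho\|\leqslant a\|G(y)\|$ in the claim. The term $a\|A_j^{-1}\|\,\|b_j\|$ in (5) becomes $a\|A_j^{-1}\|\,\|G(y_j)\|/t_j$. By Lemma 1, this tends to $a\|A^{-1}\|\,\|Wu\|\leqslant a\|W^{-1}\|^2\|W\|$. □

**Remark 1** The argument also recovers the rate that appears inside the proof in Ref. 5. Suppose that $\|W^{-1}\|\leqslant\beta$ and $\|W\|\leqslant c$ on $\bar V(x^\star)$, and that $G$ has Lipschitz constant $L$ near $x^\star$. Fix $M<\beta^{-2}$, and let only the radius of the ball tend to zero in the claim. Along a subsequence $E_j\to E$ with $\|E\|\leqslant M$, and $A=W^{\mathrm T}W+E$ satisfies $\|A^{-1}\|\leqslant\beta^2/(1-\beta^2M)$. The bound in (5) now tends to $\|A^{-1}Eu\|+a\|A^{-1}\|\,\|W^{\mathrm T}Wu\|$, and $\|Wu\|\leqslant L$ by Lemma 1. So (4) holds near $x^\star$ whenever

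$$\frac{\beta^2(M+acL)}{1-\beta^2M}<q<1.$$

**Remark 2** Both theorems include exact steps, $r_k=0$, and scalar damping, $D_k=\sigma_kI$ with $0\leqslant\sigma_k\leqslant M$. Remark 2 of Ref. 5 also allows $V_k\in\bar V(x_k)$. Our results extend to this choice if $F$ is also semismooth at $x^\star$. In Lemma 1, the second case becomes $z_i(y_j)\geqslant f_i(y_j)$ with $v_j\in\partial_{\mathrm B}f_i(y_j)$. We then argue with $f_i$ in place of $g_i$, as the two agree at $y_j$ and at $x^\star$. Semismoothness of $G$ alone is not enough for this variant (Example 2).

## TEST EXAMPLES

The iterates in the following examples can be computed exactly.

**Example 1** Let $\gamma\geqslant1$, and take

$$F(\xi,\eta)=(\xi,\gamma\eta)^{\mathrm T},\qquad Z(\xi,\eta)=(1,1)^{\mathrm T},\qquad x^\star=0.$$

Near the origin $G=F$ and $V(x)=\bar V(x)=\{\operatorname{diag}(1,\gamma)\}$, so $\kappa=\gamma$. We use the damping (3) and a small $t>0$.

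(a) With $\alpha_k=1$, the residual $r_k=V_k^{\mathrm T}G(x_k)$ is admissible and $d_k=0$ solves (2). Thus bounded forcing terms alone do not give convergence.

(b) With $x_0=(0,t)^{\mathrm T}$ and $\alpha_0=a$, the residual $r_0=(a\gamma^2t,0)^{\mathrm T}$ is admissible. Since $g_1(x_0)=0$, the first coordinate of $x_1$ is $a\gamma^2t$, so $\|x_1\|\geqslant a\kappa^2\|x_0\|$. Thus (4) fails for every $q<a\kappa^2$, and for every $q<1$ when $a\kappa^2\geqslant1$.

(c) With $x_0=(t,0)^{\mathrm T}$, $r_k=0$, and $\lambda_1^{(k)}=2^k/g_1(x_k)$, we get $x_{k+1}=x_k/(1+2^{-k})$. This sequence has a nonzero limit. Thus it is not enough that each damping parameter is finite.

**Example 2** Let $n=1$ and $S=\{0\}\cup\{\pm2^{-j}:j=0,1,\dots\}$, and take

$$Z(x)=x,\qquad F(x)=x+\tfrac12\operatorname{dist}(x,S).$$

Then $G(x)=x$ is smooth, and $\bar V(0)=\{\frac12,1,\frac32\}$ does not contain zero. At each nonzero $x\in S$ we have $\frac12\in\bar V(x)$, and the exact undamped step with this element sends $x$ to $-x$. Thus the variant with $V_k\in\bar V(x_k)$ can cycle arbitrarily close to the solution.

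**Example 3** Ref. 5 also states a global result, its Theorem 3, which we do not reprove because it fails as printed. It concerns an Armijo line search along the solution of $(V_k^{\mathrm T}V_k+\|G(x_k)\|^2I)d=-V_k^{\mathrm T}G(x_k)$, with $V_k\in V(x_k)$. It asserts that accumulation points are stationary for $\Psi=\frac12\|G\|^2$ whenever $\Psi$ is continuously differentiable. Take

$$F(\xi,\eta)=(\max\{1,e^\xi\},\min\{1,e^\xi\})^{\mathrm T},\qquad z_1=z_2=2+e^\xi.$$

Then $G=F$, and $\Psi=\frac12(1+e^{2\xi})$ is smooth and has no stationary point. However, $V(0)$ contains the zero matrix. This choice gives $d=0$, which the Armijo test accepts, so the iteration can remain at the origin forever.
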